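\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Optimal detector-based moving target defense and the price of not knowing the goal of a stealthy sensor attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well an anomaly detector can protect a linear Gaussian control loop when the defender has only a prior on the attacker's goal. The attacker controls all sensors, chooses when and for how long to attack, and is paid only if no alarm occurs. The defender commits to any causal randomized detector with mean time between false alarms at least $\tau$. For finitely many attacker types with arbitrary nonnegative payoffs, the optimal trade-off is traced by an explicit family of moving target defenses with a secret Pareto threshold. If each payoff is the squared deviation of a linear function of the state, the optimal expected impact is given by an entropy integral of the prior, up to universal factors in the impact and in $\tau$. This holds for stable and unstable plants. For such payoffs and stable plants, we find the normalized optimum for large $\tau$ up to an additive constant that does not depend on the prior. Randomization then turns out to be worth two dimensions of uncertainty about the goal. For large $\tau$, the best randomizing defender who does not know the goal beats the best deterministic defender who does if the impact-weighted prior on goal directions has R\'enyi information dimension below two, and loses if the dimension is above two.
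\end{abstract}

\section{Introduction}
Industrial control loops receive their measurements over networks. An intruder who rewrites these measurements can steer the plant while the anomaly detector stays silent. A more sensitive detector leaves less room for such attacks, but interrupts normal operation more often. Urbina \emph{et al.}~\cite{Urbina} therefore proposed to judge a detector by the curve that relates the impact of stealthy attacks to the mean time between false alarms.

A moving target defense (MTD) tries to improve this curve with secret randomness. Many designs randomize the plant or its sensing~\cite{Griffioen}. Umsonst \emph{et al.}~\cite{UmsonstCDC,Umsonst} instead randomize the detector threshold, which leaves the closed loop untouched. In~\cite{Umsonst} they also take into account that the defender does not know what the attacker wants. They solve the resulting Bayesian game for one period, one given detector, and one given finite set of thresholds. They name commitment, repeated play, and the choice of the thresholds as open directions.

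Behind these directions lie two questions that no analysis of a given detector can answer. How small can the expected impact be made by any detector at all? And how much of it is caused by not knowing the goal, compared with how much is saved by randomizing? The second question asks whether information about the attacker is worth more than secrecy about the detector.

\subsection{Contribution}
We keep the attacker of~\cite{Umsonst}, who controls the residual and gets nothing if detected. We let it watch past residuals and alarms and choose the start and length of its attack. We optimize over all causal randomized detectors, and write $V(\tau)$ for the smallest expected impact at mean time between false alarms $\tau$.

For finitely many types with arbitrary nonnegative payoffs, Theorem~\ref{thm:exact} gives the detector that has the fewest false alarms among all detectors that meet prescribed impact bounds.

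The other results concern payoffs that are squared deviations of linear functions of the state. For finitely many types, Theorem~\ref{thm:value} gives an explicit function $\Phi$ of the impulse responses and the prior such that, for all $\tau\geq4$,
\[
\kappa_1\Phi(\lfloor\tau/4\rfloor)\leq V(\tau)\leq\kappa_2\Phi(\lceil2\tau\rceil).
\]
The constants do not depend on the plant, its dimension, its stability, or the prior.

For stable plants, Theorem~\ref{thm:sharp} shows that, as $\tau\to\infty$,
\[
\frac{V(\tau)}{\bar\sigma^2}=2\log\tau+2H\Big(\frac1{\sqrt{\log\tau}}\Big)-3\log\log\tau+O(1),
\]
uniformly over discrete and continuous priors. Here $\bar\sigma^2$ is the mean squared $\mathcal H_2$ norm from the residual to the goal, assumed positive and finite. The term $H(\varepsilon)$ is the entropy of the goal's direction at resolution $\varepsilon$, under the prior weighted by this squared norm. For deterministic detectors the coefficient $3$ becomes $1$, which gives the critical information dimension two (Corollary~\ref{cor:two}). For finitely many goals, none of which is a scaled and delayed copy of another, the price of not knowing the goal converges to $2\bar\sigma^2$ times the entropy of the weighted prior (Theorem~\ref{thm:entropy}).

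\subsection{Related Work}
The works~\cite{Urbina,Murguia,Tunga} compute stealthy impacts for particular detectors, and~\cite{Ghafouri,UmsonstCDC,Umsonst} tune the threshold of a given detector through a game. Bai \emph{et al.}~\cite{Bai} obtain detector-independent limits by measuring stealthiness with the Kullback--Leibler divergence. Provan and Zhu~\cite{Provan} use that divergence to design monitors in an inspection game. We are not aware of an earlier characterization of the optimal expected impact in terms of the plant and a prior on goals.

The closest work on unrestricted detectors concerns a single observation. Dritsoula \emph{et al.}~\cite{Dritsoula} solve a classification game over all classifiers. Roussillon and Loiseau~\cite{Roussillon} solve its Bayesian version by fixing a payoff cap for each type and detecting just often enough to enforce the caps. We borrow this parametrization. Theorem~\ref{thm:exact} carries it to a data stream, where attacks overlap in time and the absence of alarms leaks information. Taking the worst case over histories follows Lorden~\cite{Lorden}, and maximizing a statistic over start times is familiar from~\cite{Willsky}.

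Theorem~\ref{thm:value} rests on Talagrand's majorizing measure theorem~\cite{Talagrand}. The pointwise upper bound in Lemma~\ref{lem:envelope}(a) is known; see~\cite{Xu} for its history, including the work of Audibert--Bousquet and Maurer. We prove it by the method of~\cite{GRR}. Majorizing measures are related to coding in~\cite{Chu}, and Liu~\cite{Liu} gives a two-sided rate-distortion formula for a prescribed law on the index set. Lemma~\ref{lem:envelope}(b) is a mean-square statement in that spirit, which we deduce from Talagrand's theorem. Section~\ref{sec:price} uses the discretization and double-sum arguments of Gaussian extreme value theory~\cite{Piterbarg}.

\subsection{Notation}
A \emph{trajectory} is a finite sequence $a=(a(1),\ldots,a(N))$ in $\R^{n_y}$. We write $a_{i:j}=(a(i),\ldots,a(j))$, and $ba$ for $b$ followed by $a$. The Euclidean norm and its induced norm are $\|\cdot\|$, and logarithms are natural. The relation $p\lesssim q$ means $p\leq\kappa q$ for a constant $\kappa$, and $p\asymp q$ means $p\lesssim q\lesssim p$. These constants are universal except in Section~\ref{sec:price}.

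We use two standard inequalities. The first is \emph{L\'evy's inequality}~\cite[Prop.~2.3]{LT}: the partial sums $S_k$ of independent symmetric random vectors satisfy $\Pb(\max_{k\leq m}M(S_k)>y)\leq2\Pb(M(S_m)>y)$ for every seminorm $M$. The second is the \emph{Gaussian Poincar\'e inequality}: a $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$.

\section{System Model}
This section describes the control loop and the two players. The modeling choices are discussed in Section~\ref{sec:discussion}.

\subsection{Plant and Controller Model}
The plant and the controller are
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+\omega_x(k),\\
y(k)&=Cx(k)+\omega_y(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+L(\tilde y(k)-C\hat x(k)),
\end{align*}
with $u(k)=-K\hat x(k)$ and $x(k)\in\R^{n_x}$. The controller receives $\tilde y(k)\in\R^{n_y}$, which equals $y(k)$ in nominal operation.

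\begin{assumption}
The noises are independent, white, zero-mean and Gaussian. The observer is a Kalman filter in steady state with innovation covariance $\Sigma\succ0$, and $A-BK$ is Schur stable.
\end{assumption}

Hence the nominal residuals $r(k)=\Sigma^{-1/2}(\tilde y(k)-C\hat x(k))$, $k\geq1$, are independent $\mathcal N(0,I_{n_y})$ vectors.

\subsection{Detector Model}
\begin{definition}
A \emph{detector} $D$ outputs at each time $k$ an alarm bit $\delta(k)$. This bit is a measurable function of $r_{1:k}$ and of a secret random seed that is independent of the noises. The detector is \emph{deterministic} if it does not use the seed. Its mean time between false alarms $\tau(D)$ is defined, in nominal operation, by
\[
\frac1{\tau(D)}=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\Pb(\delta(k)=1).
\]
\end{definition}

This class contains the detectors of~\cite{Umsonst} with every set of thresholds and every switching law.

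A \emph{history} $\eta$ consists of the inputs up to some time $k_0\geq0$ and an alarm pattern that has positive probability for these inputs. Let $s(a|\eta)$ be the conditional probability, over the seed, that no alarm occurs while the trajectory $a$ is fed to the detector after $\eta$. If $s(b|\eta)>0$, then
\begin{equation}\label{eq:chain}
s(ba|\eta)=s(b|\eta)\,s(a|\eta'),
\end{equation}
where $\eta'$ is $\eta$ followed by $b$ without alarms. For deterministic detectors, $s$ takes only the values $0$ and $1$.

\subsection{Attacker Model}
By sending $\tilde y=C\hat x+\Sigma^{1/2}a$, the attacker replaces the residual by any trajectory $a$~\cite{Murguia}.

\begin{assumption}
The attacker knows the loop, the controller state, the detector and the history, but not the seed. It has a type $\phi\in\{1,\ldots,n_\phi\}$ with a measurable payoff $f_\phi(a)\in[0,\infty)$. It chooses a start time and a trajectory $a$ of any length. It receives $f_\phi(a)$ if no alarm occurs during the attack, and zero otherwise.
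\end{assumption}

The \emph{impact} of type $\phi$ is
\[
\I_\phi(D)=\sup_{\eta,a}\,s(a|\eta)f_\phi(a).
\]
An attack of length $N$ contributes to $(x,\hat x)$ the deviation
\begin{gather*}
z(a)=\sum_{i=1}^NF^{N-i}Ga(i),\\
F=\begin{bmatrix}A&-BK\\0&A-BK\end{bmatrix},\qquad
G=\begin{bmatrix}0\\L\Sigma^{1/2}\end{bmatrix}.
\end{gather*}
From Section~\ref{sec:value} on, we use payoffs of the form taken in the Bayesian example of~\cite{Umsonst}.

\begin{assumption}\label{as:quad}
Type $\phi$ has a \emph{goal} $c_\phi\in\R^{2n_x}$, and $f_\phi(a)=(c_\phi^Tz(a))^2$.
\end{assumption}

\subsection{Defender model}
The defender has a prior $\pi$ with $\pi_\phi>0$ and pays $c_{\mathrm F}>0$ per false alarm. It commits to a detector, and each type then responds. Its cost is
\begin{equation}\label{eq:cost}
\frac{c_{\mathrm F}}{\tau(D)}+\sum_\phi\pi_\phi\I_\phi(D).
\end{equation}

\subsection{Discussion of the system model}\label{sec:discussion}
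Minimizing \eqref{eq:cost} is a Bayesian Stackelberg problem. In the one-period game of~\cite{Umsonst}, adding the false alarm cost to the attacker's payoff gives a zero-sum game with the same equilibria. The equilibrium defense found there thus minimizes the one-period version of \eqref{eq:cost}.

The supremum over histories models an attacker who waits for a favorable moment and learns from earlier alarms. Feedback during the attack does not help it, since the first alarm ends the attack. Remark~\ref{rem:blind} treats an attacker who does not use the history.

As in~\cite{Umsonst}, the attacker controls every sensor, and any alarm triggers an inspection that cancels its payoff. Our results rely on both assumptions.

\section{Problem Formulation}
Define the optimal expected impact
\begin{equation}\label{eq:V}
V(\tau)=\inf\Big\{\sum_\phi\pi_\phi\I_\phi(D):\ \tau(D)\geq\tau\Big\},
\end{equation}
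and let $V_0(\tau)$ be the same infimum over deterministic detectors. The infimum of \eqref{eq:cost} is $\inf_\tau\{c_{\mathrm F}/\tau+V(\tau)\}$, so it suffices to study $V$.

\begin{problem}\label{p:det}
Find the detectors that trace the curve $V$.
\end{problem}
\begin{problem}\label{p:val}
Express $V$ in terms of the plant and the prior.
\end{problem}
\begin{problem}\label{p:price}
Compare the loss from not knowing the goal with the gain from randomization.
\end{problem}

\section{The Optimal MTD (Problem~\ref{p:det})}
We fix caps $v\in(0,\infty)^{n_\phi}$ and look for the quietest detector with $\I_\phi(D)\leq v_\phi$ for all $\phi$. These constraints say that $s(a|\eta)\leq1/g_v(a)$ for all $\eta$ and $a$, where
\[
g_v(a)=\max\Big\{1,\ \max_\phi\frac{f_\phi(a)}{v_\phi}\Big\}.
\]

\subsection{An illustrative example}
If only one trajectory $a$ is ever tested, it is best to accept it with probability $1/g_v(a)$~\cite{Roussillon}. This is done by comparing $g_v(a)$ with a threshold $J$ that has the Pareto law
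\begin{equation}\label{eq:pareto}
\Pb(J\geq y)=1/y,\qquad y\geq1.
\end{equation}
A discrete version of this tail appears in~\cite[Thm.~2]{Umsonst}.

Now apply the same test, with the same $J$, to every window of a data stream. Suppose that noise produces a window $a$ with $g_v(a)=3$ and no alarm occurs. The attacker learns that $J\geq3$, so a payoff of three times the cap no longer carries any risk. A second copy of $a$ must therefore be tested at level $9$. This suggests multiplying the values of $g_v$ over disjoint windows.

\subsection{Dominated detectors}
Set $Y_v=1$ on the empty trajectory, and
\begin{equation}\label{eq:Y}
Y_v(a_{1:k})=\max_{0\leq j<k}Y_v(a_{1:j})\,g_v(a_{j+1:k}).
\end{equation}
Thus $Y_v(a)$ is the largest product of values of $g_v$ over all ways to cut $a$ into consecutive pieces. It is nondecreasing in $k$.

\begin{lemma}\label{lem:dom}
If $\I_\phi(D)\leq v_\phi$ for all $\phi$, then $s(a|\eta)\leq1/Y_v(a)$ for all $\eta$ and $a$.
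\end{lemma}
\begin{proof}
We use induction on the length $k$. Let $j$ attain the maximum in \eqref{eq:Y}. If $s(a_{1:j}|\eta)=0$, the claim is clear. Otherwise \eqref{eq:chain} gives $s(a|\eta)\leq Y_v(a_{1:j})^{-1}g_v(a_{j+1:k})^{-1}=1/Y_v(a)$.
\end{proof}

Let $D_v$ be the following detector. It draws a secret $J$ from \eqref{eq:pareto} and evaluates $Y_v$ on the residuals since the last alarm. When $Y_v>J$, it raises an alarm and restarts with an independent $J$. Let $D_v^0$ be the same detector with $J=1$. Put
\[
\tau_v=\sum_{k\geq0}\E\frac1{Y_v(r_{1:k})},\qquad
\tau_v^0=\sum_{k\geq0}\Pb(Y_v(r_{1:k})=1).
\]

\begin{theorem}\label{thm:exact}
For all payoffs and all $v\in(0,\infty)^{n_\phi}$, the detector $D_v$ meets the caps $v$ and has $\tau(D_v)=\tau_v$. Every detector that meets the caps has $\tau(D)\leq\tau_v$. Consequently,
\[
V(\tau)=\inf\Big\{\sum_\phi\pi_\phi v_\phi:\ \tau_v\geq\tau\Big\}.
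\]
The same statements hold among deterministic detectors, with $D_v^0$, $\tau_v^0$ and $V_0$.
\end{theorem}
\begin{proof}
Let $b$ be the part of a history after its last alarm. All that the history reveals about the current threshold is $J\geq Y_v(b)$. Hence $s(a|\eta)=Y_v(b)/Y_v(ba)\leq1/g_v(a)$, and $D_v$ meets the caps. Its nominal times between alarms are independent and identically distributed with mean $\tau_v$. The renewal theorem gives $\tau(D_v)=\tau_v$.

Let $D$ meet the caps. We may assume $\tau_v<\infty$. Let $T_1<T_2<\cdots$ be its nominal alarm times, and $T_0=0$. The residuals after $T_{i-1}$ are independent of the history at $T_{i-1}$. By Lemma~\ref{lem:dom}, the conditional mean of $T_i-T_{i-1}$ given that history is at most $\tau_v$. Taking expectations in
\[
n<\sum_{i\geq1}(T_i-T_{i-1})\mathbf 1_{\{T_{i-1}\leq n\}}
\]
gives $n\leq\tau_v\big(1+\sum_{k\leq n}\Pb(\delta(k)=1)\big)$. Thus $\tau(D)\leq\tau_v$.

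For deterministic $D$, Lemma~\ref{lem:dom} gives $s(a|\eta)\leq\mathbf 1_{\{Y_v(a)=1\}}$. The detector $D_v^0$ detects every $a$ with $g_v(a)>1$. The rest of the proof is unchanged.
\end{proof}

The memory of $D_v$ grows between alarms. If only attacks of length at most $N$ are paid, it needs only the last $N$ residuals and values of $Y_v$. The next result limits the gain from randomization.

\begin{corollary}
For all payoffs, $V(\tau)\leq V_0(\tau)\leq2V(2\tau)$.
\end{corollary}
\begin{proof}
It suffices to show $\tau_v\leq2\tau_{2v}^0$ when the right side is finite. Let $T_i$ be the alarm times of $D_{2v}^0$. Each completed cycle contains a window with $g_v>2$, so $Y_v(r_{1:k})\geq2^i$ for $k\geq T_i$. Hence $\tau_v\leq\sum_{i\geq0}2^{-i}\E(T_{i+1}-T_i)=2\tau_{2v}^0$.
\end{proof}

\section{The Value of the Game (Problem~\ref{p:val})}\label{sec:value}
Theorem~\ref{thm:exact} does not say how to choose the caps or how large they must be. We now answer both questions under Assumption~\ref{as:quad}.

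\subsection{Noise as an attack}
A detector with few false alarms accepts most noise trajectories, and the attacker is free to play any of them.

\begin{lemma}\label{lem:block}
Let $\tau(D)\geq\tau$, and let $\xi$ be a measurable $[0,1]$-valued function on trajectories of length $m$. If $s(a|\eta)\leq1-\xi(a)$ for all $\eta$ and $a$, then $\E\xi(r_{1:m})\leq m/\tau$.
\end{lemma}
\begin{proof}
In nominal operation, each block of $m$ steps contains an alarm with probability at least $\E\xi(r_{1:m})$. Sum over disjoint blocks.
\end{proof}

\begin{lemma}\label{lem:semi}
Let $\tau(D)\geq2m$, and let $M$ be a seminorm on trajectories of length $m$. If $s(a|\eta)M(a)^2\leq1$ for all $\eta$ and $a$, then $\E M(r_{1:m})\leq11$ and $\E M(r_{1:m})^2\leq146$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:block} with $\xi=\frac34\mathbf 1_{\{M>2\}}$ gives $\Pb(M\leq2)\geq1/3$. Let $\kappa$ be the Lipschitz constant of $M$, which we may assume positive. There is a unit vector $e$ with $M(a)\geq\kappa|\langle e,a\rangle|$ for all $a$. Hence $1/3\leq4/(\kappa\sqrt{2\pi})$, so $\kappa\leq5$ and $\operatorname{Var}M\leq25$. If $\E M>2$, Chebyshev's inequality gives $(\E M-2)^2\leq75$. Both bounds follow.
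\end{proof}

\subsection{Allocating thresholds to correlated goals}
Let $(e_t)_{t\in\mathcal T}$ be a finite family of unit vectors, and let $\zeta$ be a standard Gaussian vector. Let $\mu$ be a probability on $\mathcal T$ with $\mu_t>0$ under which $e_t$ and $-e_t$ have the same law. Put $X_t=\langle e_t,\zeta\rangle$, $\Bl(t,\varepsilon)=\{t':\|e_{t'}-e_t\|\leq\varepsilon\}$, and
\[
\mathcal E_t=\int_0^1\sqrt{\log\frac1{\mu(\Bl(t,\varepsilon))}}\,d\varepsilon.
\]
Talagrand's theorem~\cite{Talagrand}, \cite[Ch.~12]{LT} gives a universal constant $\kappa_{\mathrm T}$ with the following property. Every nonempty $\mathcal T'\subseteq\mathcal T$ carries a probability $\nu'$ such that
\begin{equation}\label{eq:tal}
\max_{t\in\mathcal T'}\int_0^\infty\sqrt{\log\frac1{\nu'(\Bl(t,\varepsilon))}}\,d\varepsilon
\leq\kappa_{\mathrm T}\,\E\max_{t\in\mathcal T'}X_t.
\end{equation}
The next lemma says that thresholds proportional to $\mathcal E_t$ suffice, and that no other thresholds are much smaller in mean square.

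\begin{lemma}\label{lem:envelope}
(a) With probability at least $3/4$, $|X_t|\leq27\mathcal E_t$ for all $t$.

(b) If $u_t>0$ and $\E\max_t|X_t|/u_t\leq1$, then
\[
\sum_t\mu_t\mathcal E_t^2\leq(4\kappa_{\mathrm T}+4)^2\sum_t\mu_tu_t^2.
\]
\end{lemma}
\begin{proof}
(a) With the convention $0/0=0$, let
\[
\Xi=\sum_{t,t'}\mu_t\mu_{t'}\exp\frac{(X_t-X_{t'})^2}{4\|e_t-e_{t'}\|^2}.
\]
Since $\E\Xi\leq\sqrt2$, the event $\Xi\leq6$ has probability at least $3/4$. We work on this event. Fix $t$, and let $\bar X_i$ be the $\mu$-average of $X$ over $\Bl_i=\Bl(t,2^{1-i})$. Symmetry gives $\bar X_0=0$ and $\mu(\Bl_{i+1})\leq1/2$ for $i\geq0$. For large $i$ we have $\bar X_i=X_t$. Vectors indexed by $\Bl_i$ and $\Bl_{i+1}$ are at distance at most $3\cdot2^{-i}$, so Jensen's inequality gives
\[
\exp\frac{(\bar X_i-\bar X_{i+1})^2}{36\cdot4^{-i}}
\leq\frac{6}{\mu(\Bl_i)\mu(\Bl_{i+1})}\leq\mu(\Bl_{i+1})^{-5}.
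\]
Summing over $i$ yields
\[
|X_t|\leq6\sqrt5\sum_{i\geq0}2^{-i}\sqrt{\log\frac1{\mu(\Bl(t,2^{-i}))}}\leq12\sqrt5\,\mathcal E_t .
\]

(b) We have $u_t\geq\E|X_t|>1/2$. The sets $\mathcal T_j=\{t:2^{j-1}<u_t\leq2^j\}$, $j\geq0$, therefore partition $\mathcal T$. For each nonempty $\mathcal T_j$ we have $\E\max_{\mathcal T_j}X_t\leq2^j$, and we take $\nu_j$ from \eqref{eq:tal}. The measure $\nu=\sum_j2^{-j-1}\nu_j$ has mass at most one. For $t\in\mathcal T_j$,
\begin{align*}
\int_0^1\sqrt{\log\frac1{\nu(\Bl(t,\varepsilon/2))}}\,d\varepsilon
&\leq2\kappa_{\mathrm T}2^j+\sqrt{j+1}\\
&\leq(4\kappa_{\mathrm T}+2)u_t.
\end{align*}
It remains to replace $\nu$ by $\mu$. Let $q_t(\varepsilon)=\nu(\Bl(t,\varepsilon/2))/\mu(\Bl(t,\varepsilon))$. If $t\in\Bl(t',\varepsilon/2)$, then $\Bl(t',\varepsilon/2)\subseteq\Bl(t,\varepsilon)$. Hence
\[
\sum_t\mu_tq_t(\varepsilon)\leq\sum_{t'}\nu_{t'}\sum_{t\in\Bl(t',\varepsilon/2)}\frac{\mu_t}{\mu(\Bl(t',\varepsilon/2))}\leq1.
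\]
Using $\log q\leq q$, we obtain
\[
\mathcal E_t\leq(4\kappa_{\mathrm T}+2)u_t+\int_0^1\sqrt{q_t(\varepsilon)}\,d\varepsilon.
\]
By Minkowski's inequality, the last term has $L^2(\mu)$ norm at most $1$. Since $1\leq2\|u\|_{L^2(\mu)}$, the claim follows.
\end{proof}

\subsection{A closed form for all plants}
Fix a horizon $n$. Let $h_\phi(j)=(F^jG)^Tc_\phi$ for $0\leq j<n$, and $h_\phi(j)=0$ for all other integers $j$. Define
\begin{gather*}
\sigma_\phi^2=\sum_j\|h_\phi(j)\|^2,\quad
\bar\sigma^2=\sum_\phi\pi_\phi\sigma_\phi^2,\quad
w_\phi=\frac{\pi_\phi\sigma_\phi^2}{\bar\sigma^2},\\
\rho_{\phi\psi}(t)=\frac1{\sigma_\phi\sigma_\psi}\sum_jh_\phi(j)^Th_\psi(j+t).
\end{gather*}
Types with $\sigma_\phi=0$ are omitted. We call $w$ the \emph{weighted prior}. The share of goals and attack times that resemble $\phi$ at resolution $\varepsilon\leq1$ is
\[
\mu_\phi(\varepsilon)=\frac1{4n}\sum_\psi w_\psi\,\#\Big\{t\in\mathbb Z:|\rho_{\phi\psi}(t)|\geq1-\frac{\varepsilon^2}2\Big\}.
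\]
Finally, let
\begin{equation}\label{eq:Phi}
\mathcal E_\phi=\int_0^1\!\sqrt{\log\frac1{\mu_\phi(\varepsilon)}}\,d\varepsilon,\quad
\Phi(n)=\sum_\phi\pi_\phi\sigma_\phi^2\mathcal E_\phi^2,
\end{equation}
where an empty sum is zero.

\begin{theorem}\label{thm:value}
There are universal constants $\kappa_1,\kappa_2>0$ such that, under Assumptions~1--\ref{as:quad} and for all $\tau\geq4$,
\[
\kappa_1\Phi(\lfloor\tau/4\rfloor)\leq V(\tau)\leq V_0(\tau)\leq\kappa_2\Phi(\lceil2\tau\rceil).
\]
\end{theorem}
\begin{proof}
For a given $n$ and $t=1,\ldots,2n$, define a unit vector $e_{\phi,t}$ in the space of trajectories of length $2n$ by
\[
e_{\phi,t}(i)=h_\phi\big((t-i)\bmod2n\big)/\sigma_\phi.
\]
Then $\langle e_{\phi,t},e_{\psi,t'}\rangle=\rho_{\phi\psi}(t'-t)$, with $t'-t$ reduced modulo $2n$ to $(-n,n]$. Give each of the vectors $\pm e_{\phi,t}$ the mass $w_\phi/(4n)$. The ball of radius $\varepsilon\leq1$ around $\pm e_{\phi,t}$ then has mass $\mu_\phi(\varepsilon)$. Lemma~\ref{lem:envelope} applies to $X_{\phi,t}=\langle e_{\phi,t},r_{1:2n}\rangle$, and its integrals are the $\mathcal E_\phi$ of \eqref{eq:Phi}.

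\emph{Lower bound.} Let $n=\lfloor\tau/4\rfloor$, let $D$ have $\tau(D)\geq\tau$ and finite impacts, and take $v_\phi>\I_\phi(D)$. An attack can be stopped at any step, so
\[
M(a)=\max_\phi\max_{k\leq2n}|c_\phi^Tz(a_{1:k})|/\sqrt{v_\phi}
\]
satisfies the hypothesis of Lemma~\ref{lem:semi} with $m=2n$. The arrays
\[
\big(\mathbf 1_{\{i\leq k\}}c_\phi^TF^{k-i}Gr(i)/\sqrt{v_\phi}\big)_{\phi,k},\qquad i=1,\ldots,2n,
\]
are independent and symmetric. Adding them in order of decreasing $i$ and using L\'evy's inequality gives
\[
\E\max_\phi\max_{i\leq k\leq2n}|c_\phi^Tz(r_{i:k})|/\sqrt{v_\phi}\leq22.
\]
For $t>n$ we have $\sigma_\phi X_{\phi,t}=c_\phi^Tz(r_{t-n+1:t})$. By a cyclic shift, the family with $t\leq n$ has the same law as the family with $t>n$. Therefore
\[
\E\max_{\phi,t}\sigma_\phi|X_{\phi,t}|/\sqrt{v_\phi}\leq44.
\]
Lemma~\ref{lem:envelope}(b) with thresholds $44\sqrt{v_\phi}/\sigma_\phi$ gives $\sum_\phi w_\phi\mathcal E_\phi^2\lesssim\sum_\phi w_\phi v_\phi/\sigma_\phi^2$. This is $\Phi(n)\lesssim\sum_\phi\pi_\phi v_\phi$. Let $v_\phi$ decrease to $\I_\phi(D)$.

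\emph{Upper bound.} Let $n=\lceil2\tau\rceil$. The detector counts the steps $k$ since the last alarm and runs the filter $z_k=Fz_{k-1}+Gr(k)$ with $z_0=0$. It raises an alarm and restarts if $k=n$, or if
\begin{equation}\label{eq:test}
|c_\phi^TF^{t-k}z_k|>27\sigma_\phi\mathcal E_\phi
\end{equation}
for some $\phi$ and some $t$ with $k\leq t\leq n$.

An undetected attack $a$ occupies steps $j+1,\ldots,k<n$ of one cycle, and $z(a)=z_k-F^{k-j}z_j$. The test was passed at step $k$. It was also passed at step $j$, unless $j=0$ and $z_j=0$. Hence $f_\phi(a)\leq(54\sigma_\phi\mathcal E_\phi)^2$. Omitted types get zero. The expected impact is thus at most $54^2\Phi(n)$.

In nominal operation,
\[
c_\phi^TF^{t-k}z_k=\sigma_\phi\sum_{i\leq k}e_{\phi,t}(i)^Tr(i),\qquad k\leq t\leq n,
\]
which is a partial sum of $\sigma_\phi X_{\phi,t}$. By L\'evy's inequality and Lemma~\ref{lem:envelope}(a), the probability that \eqref{eq:test} occurs in a cycle is at most $1/2$. The mean cycle length is therefore at least $n/2\geq\tau$.
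\end{proof}

\begin{remark}
Let $H(w)=-\sum_\phi w_\phi\log w_\phi$. Since $\mu_\phi\geq w_\phi/(4n)$,
\begin{equation}\label{eq:ent}
\Phi(n)\leq\bar\sigma^2\big(\log4n+H(w)\big).
\end{equation}
Equality holds if all correlations other than $\rho_{\phi\phi}(0)$ are below $1/2$ in modulus. The integral in \eqref{eq:Phi} measures the saving when goals resemble each other or the plant is slow. If $\Phi$ grows exponentially, the factors in its argument matter, and Theorem~\ref{thm:value} determines only the order of $\log V$.
\end{remark}

The usual detectors can be far from \eqref{eq:ent}, however their thresholds are switched. Call $D$ \emph{isotropic} if its alarms do not change when all inputs are multiplied by one orthogonal matrix. Call it \emph{radial} if they depend on the inputs only through the norms $\|r(k)\|$. The $\chi^2$ detector, its windowed version, and the CUSUM of $\|r(k)\|^2$ are radial under every threshold sequence generated from the seed.

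\begin{corollary}\label{cor:radial}
Let $\tau(D)\geq2n$. If $D$ is isotropic, then $\I_\phi(D)\geq n_y\sigma_\phi^2/146$. If $D$ is radial, then $\I_\phi(D)\geq n_y\big(\sum_{j<n}\|h_\phi(j)\|\big)^2/292$.
\end{corollary}
\begin{proof}
In the isotropic case $s(a|\eta)f_\phi(Oa)\leq\I_\phi(D)$ for every orthogonal $O$. For $a$ of length $n$, the maximum of $\sqrt{f_\phi(Oa)}$ over $O$ is the nuclear norm of $\sum_ia(i)h_\phi(n-i)^T$. It dominates the Frobenius norm, whose nominal mean square is $n_y\sigma_\phi^2$. In the radial case each $a(i)$ can be rotated separately. The maximum is then $\sum_i\|h_\phi(n-i)\|\|a(i)\|$, and $(\E\|r(i)\|)^2\geq n_y/2$. In both cases apply Lemma~\ref{lem:semi} to the maximum divided by $\sqrt v$, where $v>\I_\phi(D)$.
\end{proof}

\section{The Price of an Unknown Goal (Problem~\ref{p:price})}\label{sec:price}
Constant factors cannot separate $V$ from $V_0$. In this section we assume that $A$ is Schur stable and obtain sharper results. Implicit constants may depend on $(F,G)$. The quantities $\sigma_\phi$, $\bar\sigma$, $w$ and $\rho$ are taken with $n=\infty$.

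\subsection{General case}
We allow any Borel prior $\pi$ on goals $c$, and the sum in \eqref{eq:V} becomes an integral. The impact $\I_c(D)$ is measurable in $c$ because it is a supremum of continuous functions.

All vectors $z(a)$ lie in the range of the Gramian $W=\sum_{j\geq0}F^jG(F^jG)^T$. We restrict $F$ to this range, of dimension $d$, and choose coordinates in which $W=I_d$. A goal then takes the form $\sigma_c\theta$, where $\sigma_c$ is the $\mathcal H_2$ norm from the residual to the goal and $\theta$ is a unit vector. We assume $0<\bar\sigma^2=\int\sigma_c^2\,d\pi<\infty$, and let $w$ be the law of $\theta$ under $\sigma_c^2\,d\pi/\bar\sigma^2$. The expected impact is then $\bar\sigma^2\int\I_\theta(D)\,dw$.

Partition $\R^d$ into the half-open cubes of the grid $\varepsilon\mathbb Z^d$. A \emph{cell} is the intersection $Q$ of a cube with the unit sphere, provided that $w_Q=w(Q)>0$. Define
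\[
H(\varepsilon)=-\sum_Qw_Q\log w_Q.
\]
Throughout, $\ell=\log\tau$. We put $\beta=3$ for randomized and $\beta=1$ for deterministic detectors.

\begin{lemma}\label{lem:onestep}
Let $\ell\geq1$. Consider finitely many nonempty sets $Q$ of unit vectors, each of diameter at most $\sqrt{d/\ell}$, and numbers $u_Q>0$ with $\ell\leq u_Q^2\leq3\ell$. There is a randomized detector, and also a deterministic one, with the following two properties. Its test at the last step of an attack alone ensures $\I_\theta\leq u_Q^2$ for $\theta\in Q$. At every nominal step,
\begin{equation}\label{eq:rate}
\Pb(\delta(k)=1)\lesssim\ell^{-\beta/2}\sum_Qe^{-u_Q^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $M(z)=\max_Q\sup_{\theta\in Q}|\theta^Tz|/u_Q$ and $R(k)=\max_{i\leq k}M(z(r_{i:k}))$. The deterministic detector raises an alarm if $R(k)>1$. The randomized one does so in that case with probability $1-R(k)^{-2}$, using a fresh coin. The impact bounds are immediate.

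Let $\zeta\sim\mathcal N(0,I_d)$. Apply L\'evy's inequality to $Gr(k),FGr(k-1),\ldots,F^{k-1}Gr(1)$, followed by an independent Gaussian term that completes the covariance to $I_d$. This gives $\Pb(R(k)>1+y)\leq2\Pb(M(\zeta)>1+y)$.

Fix $Q$ and $\theta_0\in Q$, and write $u=u_Q$. Decompose $\zeta=\zeta_0\theta_0+\zeta'$ with $\zeta'\perp\theta_0$, so that $\zeta_0$ and $\zeta'$ are independent. For $\theta\in Q$ we have $|\theta^T\zeta|\leq|\zeta_0|+\sqrt{d/\ell}\,\|\zeta'\|$. For every real $x$,
\[
\Pb(|\zeta_0|>u+x)\leq\int_x^\infty e^{-(u+t)^2/2}dt\leq u^{-1}e^{-u^2/2-ux}.
\]
Conditioning on $\zeta'$ gives, for $y\geq0$,
\[
\Pb\Big(\sup_{\theta\in Q}|\theta^T\zeta|>u(1+y)\Big)\leq\frac{e^{-u^2/2-u^2y}}{u}\,\E e^{\sqrt{3d}\|\zeta'\|}.
\]
Summing over $Q$ at $y=0$ proves the deterministic case. For the randomized case, use $1-R^{-2}\leq2(R-1)$ and integrate over $y\geq0$, which gives a further factor $u^{-2}$.
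\end{proof}

\begin{theorem}\label{thm:sharp}
Let $A$ be Schur stable and let the payoffs be as in Assumption~\ref{as:quad}. There are $\kappa$ and $\tau_0$, depending only on $(F,G)$, such that for all $\tau\geq\tau_0$ and all priors with $0<\bar\sigma^2<\infty$,
\begin{align*}
\big|V(\tau)/\bar\sigma^2-2\ell-2H(\ell^{-1/2})+3\log\ell\big|&\leq\kappa,\\
\big|V_0(\tau)/\bar\sigma^2-2\ell-2H(\ell^{-1/2})+\log\ell\big|&\leq\kappa.
\end{align*}
\end{theorem}
\begin{proof}
We use the cells for $\varepsilon=\ell^{-1/2}$. Their number $n_Q$ satisfies $n_Q\lesssim\ell^{d/2}$. All lower bounds on $\tau$ needed below are independent of the prior.

\emph{Upper bound.} In Lemma~\ref{lem:onestep} take
\[
u_Q^2=2\ell-\beta\log\ell-2\log\max\{w_Q,1/n_Q\}+\kappa'.
\]
The right side of \eqref{eq:rate} is at most $2e^{-\kappa'/2}/\tau$. For a large constant $\kappa'$, and $\tau$ so large that $\ell\leq u_Q^2\leq3\ell$, we get $\tau(D)\geq\tau$. Moreover, $\sum_Qw_Qu_Q^2\leq2\ell-\beta\log\ell+2H(\varepsilon)+\kappa'$.

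\emph{Lower bound.} Let $D$ have $\tau(D)\geq\tau$ and finite expected impact. In each cell choose $\theta_Q$ such that $\I_{\theta_Q}(D)$ is at most the $w$-average of $\I_\theta(D)$ over $Q$. Put $u_Q^2=\max\{\I_{\theta_Q}(D),1.9\ell\}$. We claim that
\begin{equation}\label{eq:kraft}
\sum_Qe^{-u_Q^2/2}\lesssim\ell^{\beta/2}/\tau.
\end{equation}
Cells with $u_Q^2>3\ell$ contribute at most $n_Q\tau^{-3/2}\lesssim1/\tau$. For each other cell, let $\mathbb S_Q$ be the set of $z\in\R^d$ with
\[
\varepsilon\leq\theta_Q^Tz-u_Q\leq2\varepsilon,\qquad\|z-\theta_Q\theta_Q^Tz\|\leq1,
\]
and let $\mathbb S$ be the union of these sets. On $\mathbb S$ we have $1.9\ell\leq\|z\|^2\leq4\ell$. If $z\in\mathbb S_Q$, then $\theta_Q$ is within distance $O(\varepsilon)$ of $z/\|z\|$. Each point thus lies in a bounded number of the sets $\mathbb S_Q$. For the standard Gaussian measure $\gamma$, this gives
\begin{equation}\label{eq:gamma}
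\gamma(\mathbb S)\gtrsim\ell^{-1/2}\sum_{Q:\,u_Q^2\leq3\ell}e^{-u_Q^2/2}.
\end{equation}

Let $m=\lceil\tau^{0.1}\rceil$, and fix an integer $p\geq1$ with $\|F^j\|\leq1/2$ for all $j\geq p$. Consider $z_k=z(r_{1:k})$ at the multiples $k$ of $p$ in $[m/2,m]$. Its covariance $I_d-F^k(F^k)^T$ is within $o(1/\ell)$ of $I_d$. Comparing densities on $\mathbb S$ gives $\Pb(z_k\in\mathbb S)\geq\gamma(\mathbb S)/2$. For two different such times, the joint covariance is at most $\frac32I_{2d}$. Hence
\[
\Pb(z_k\in\mathbb S,\ z_{k'}\in\mathbb S)\leq\Pb\big(\tfrac32\chi^2_{2d}\geq3.8\ell\big)\lesssim\tau^{-1.2}.
\]
Let $P$ be the probability that $z_k\in\mathbb S$ for at least one of these times. Bonferroni's inequality gives $m\gamma(\mathbb S)\lesssim P+m^2\tau^{-1.2}$.

If a trajectory $a$ has $z(a_{1:k})\in\mathbb S_Q$, then $s(a|\eta)\leq u_Q^2/(u_Q+\varepsilon)^2$. Thus $1-s(a|\eta)\gtrsim1/\ell$, and $s(a|\eta)=0$ if $D$ is deterministic. In both cases Lemma~\ref{lem:block} gives $P\lesssim\ell^{(\beta-1)/2}m/\tau$. Therefore $\gamma(\mathbb S)\lesssim\ell^{(\beta-1)/2}/\tau$, and \eqref{eq:gamma} proves \eqref{eq:kraft}.

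For large $\tau$, \eqref{eq:kraft} excludes $u_Q^2=1.9\ell$, so $u_Q^2=\I_{\theta_Q}(D)$. Finally, Jensen's inequality gives
\begin{align*}
\sum_Qw_Qu_Q^2&\geq2H(\varepsilon)-2\log\sum_Qe^{-u_Q^2/2}\\
&\geq2H(\varepsilon)+2\ell-\beta\log\ell-O(1).\qedhere
\end{align*}
\end{proof}

We can now compare information with secrecy. Suppose that the defender is told the goal $c$ and then uses the best deterministic detector for $c$ with mean time between false alarms at least $\tau$. Let $V_0^{\mathrm{kn}}(\tau)$ be the resulting impact, averaged over $\pi$. The integrand is measurable by the formula in Theorem~\ref{thm:exact}.

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:sharp}, suppose that $w$ has information dimension $\Delta=\lim_{\varepsilon\to0}H(\varepsilon)/\log(1/\varepsilon)$ in the sense of R\'enyi~\cite{Renyi}. Then
\[
\lim_{\tau\to\infty}\frac{V(\tau)-V_0^{\mathrm{kn}}(\tau)}{\bar\sigma^2\log\log\tau}=\Delta-2.
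\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:sharp} is uniform over point masses, for which $H=0$. Hence $V_0^{\mathrm{kn}}/\bar\sigma^2=2\ell-\log\ell+O(1)$. For the prior $\pi$ we have $2H(\ell^{-1/2})=(\Delta+o(1))\log\ell$.
\end{proof}

For finitely many goals $\Delta=0$, and secrecy is eventually worth more than knowing the goal. Suppose instead that the goal is a linear function of $x$ whose coefficient vector has a density, and that attacks can reach every plant state. Then $\Delta=n_x-1$, and knowing the goal is eventually worth more if $n_x\geq4$.

\begin{remark}\label{rem:blind}
The lower bounds on $V$ in Theorems~\ref{thm:value} and~\ref{thm:sharp} use only attacks that start at the beginning of a block. Lemma~\ref{lem:block} remains true if $s(a|\eta)$ is averaged over the nominal history at each start time. The bounds on $V$ in both theorems therefore also hold against an attacker who fixes its start time and trajectory in advance.
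\end{remark}

\subsection{Special case: finitely many goals}
For a fixed finite prior, the entropy in Theorem~\ref{thm:sharp} is of the same order as the error term. We now show that the error cancels in the price of not knowing the goal. Let $V^\phi(\tau)$ be the value \eqref{eq:V} when the type is known to be $\phi$.

\begin{theorem}\label{thm:entropy}
Let $A$ be Schur stable and let Assumptions~1--\ref{as:quad} hold. Suppose that $\sigma_\phi>0$ for all $\phi$, and that $|\rho_{\phi\psi}(t)|<1$ for all $\phi\neq\psi$ and all $t$. Then
\[
\lim_{\tau\to\infty}\Big(V(\tau)-\sum_\phi\pi_\phi V^\phi(\tau)\Big)=2\bar\sigma^2H(w).
\]
\end{theorem}
\begin{proof}
Constants may now also depend on the goals and the prior. Let $m=\lceil\sqrt\ell\rceil$ and $u(x)=(2\ell-3\log\ell+x)^{1/2}$. Let $Y$ be the statistic \eqref{eq:Y} for the single type $\phi$ with cap $\sigma_\phi^2u(x)^2$, and put
\[
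\xi_\phi(x)=1-\frac1{Y(r_{1:m})},\qquad b_\phi(x)=\frac\tau m\E\xi_\phi(x).
\]
All error terms below are uniform for bounded $x$.

\emph{Step 1: changing a cap.} The payoff is quadratic, so $\xi_\phi(x)$ is a function of $y=r_{1:m}/u(x)$ that does not otherwise depend on $x$. This function takes values in $[0,1]$, and it vanishes for $\|y\|\leq1$ by the Cauchy--Schwarz inequality. The density of $r_{1:m}/u(x)$ relative to that of $r_{1:m}/u(0)$ is
\[
\big(u(x)/u(0)\big)^{mn_y}e^{-x\|y\|^2/2}.
\]
The first factor tends to one. For fixed $\alpha>0$, the Chernoff bound shows that $\|y\|^2>1+\alpha$ has probability at most $\tau^{-1-\alpha+o(1)}$ under both laws. Letting $\alpha$ tend to zero slowly gives
\begin{equation}\label{eq:dilate}
b_\phi(x)=(1+o(1))e^{-x/2}b_\phi(0)+o(1).
\end{equation}

\emph{Step 2: a necessary condition.} Let $D$ have $\tau(D)\geq\tau$ and impacts $\sigma_\phi^2u(x_\phi)^2$ with bounded $x_\phi$. Write $\xi_\phi=\xi_\phi(x_\phi)$. Lemma~\ref{lem:dom}, applied to each type, and Lemma~\ref{lem:block} give $\E\max_\phi\xi_\phi\leq m/\tau$. Also,
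\[
\max_\phi\xi_\phi\geq\sum_\phi\xi_\phi-\sum_{\phi<\psi}\mathbf 1_{\{\xi_\phi>0,\ \xi_\psi>0\}}.
\]
The event in the last sum requires $|X|>u(x_\phi)$ and $|X'|>u(x_\psi)$ for one of at most $m^4$ pairs $X=\theta_\phi^Tz(r_{i:k})$, $X'=\theta_\psi^Tz(r_{i':k'})$. These variables have variance at most one.

There is $\varrho<1$ with $|\E XX'|\leq\varrho$ for all such pairs. Otherwise $|\E XX'|\to1$ along a sequence, and both variances tend to one. Extending both windows into the infinite past then changes $X$ and $X'$ by $o(1)$ in mean square, so $\sup_t|\rho_{\phi\psi}(t)|=1$. This contradicts the hypothesis, because $\rho_{\phi\psi}(t)\to0$ as $|t|\to\infty$.

Thus $X\pm X'$ has variance at most $2+2\varrho$, and each pair contributes probability at most $\tau^{-2/(1+\varrho)+o(1)}$. We conclude that
\begin{equation}\label{eq:nec}
\sum_\phi b_\phi(x_\phi)\leq1+o(1).
\end{equation}

\emph{Step 3: a sufficient condition.} Let the $x_\phi$ be bounded, with $\sum_\phi b_\phi(x_\phi)\leq1-\alpha$ for a fixed $\alpha>0$. Cut time into blocks of length $m$, and let $m'=\lceil\ell^{1/4}\rceil$. For large $\tau$ we have $\|F^j\|\leq\ell^{-2}$ for all $j\geq m'$. Raise an alarm whenever one of the following rules does, using independent seeds.
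\begin{enumerate}
\item For each $\phi$, run the detector of Theorem~\ref{thm:exact} for that type alone, with cap $\sigma_\phi^2u(x_\phi)^2$. Restart it also at the beginning of each block.
\item In the first $m'$ steps of each block, apply the randomized test of Lemma~\ref{lem:onestep} with the sets $\{\theta_\phi\}$ and the numbers $u(x_\phi)$.
\item At the last step $k$ of each block, raise an alarm if $\max_{i\leq k}\|z(r_{i:k})\|>\ell$.
\end{enumerate}
For each $\phi$, rule~1 raises on average at most $\E\xi_\phi/(1-\E\xi_\phi)$ false alarms per block. Rule~2 has false alarm rate $O(m'/(m\tau))=o(1/\tau)$ by \eqref{eq:rate}. Rule~3 has rate $o(1/\tau)$ by L\'evy's inequality. Hence $\tau(D)\geq\tau$ for large $\tau$.

Revealing the past alarms of each rule can only help the attacker, so each rule keeps its own guarantee. Write $u=u(x_\phi)$. An attack inside one block is held to the cap by rule~1. An attack that ends in the first $m'$ steps of a block is held to the cap by rule~2. Any other attack has the form $a'a''$, where $a'$ ends at the end of a block and $a''$ fills more than $m'$ steps of the next one. Put $X=\theta_\phi^Tz(a'')$. If the attack passes rule~3, then $|\theta_\phi^Tz(a'a'')|\leq|X|+1/\ell$. It passes rule~1 in its last block with probability at most $\min\{1,u^2/X^2\}$. In all cases,
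\[
\I_\phi(D)\leq\sigma_\phi^2(u+1/\ell)^2=\sigma_\phi^2u(x_\phi)^2+o(1).
\]

\emph{Step 4: optimization.} Theorem~\ref{thm:sharp}, applied to $\pi$ and to each single type, shows that nearly optimal detectors have bounded $x_\phi$. By \eqref{eq:dilate} and \eqref{eq:nec}, the numbers $b_\phi(0)$ are then bounded above. They are also bounded away from zero. Otherwise, Steps~1 and~3 for the single type $\phi$, with a large negative constant $x_\phi$, would contradict Theorem~\ref{thm:sharp}.

By Jensen's inequality, the minimum of $\sum_\phi w_\phi x_\phi$ subject to $\sum_\phi b_\phi(0)e^{-x_\phi/2}\leq1$ is attained at $x_\phi=2\log(b_\phi(0)/w_\phi)$. Steps~1--3, with $\alpha\to0$, therefore give
\[
\frac{V(\tau)}{\bar\sigma^2}=u(0)^2+2\sum_\phi w_\phi\log\frac{b_\phi(0)}{w_\phi}+o(1).
\]
For a single type this reads $V^\phi(\tau)/\sigma_\phi^2=u(0)^2+2\log b_\phi(0)+o(1)$. Multiply by $\pi_\phi\sigma_\phi^2=\bar\sigma^2w_\phi$, sum, and subtract.
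\end{proof}

\section{Numerical Evaluation}
We evaluate the results on $n_y$ identical decoupled tanks, for which no simulation is needed. Let $A=K=\lambda I$ with $1/2\leq\lambda\leq1$, and $B=C=I$. Let the noise covariances be positive multiples of $I$, so that $L\Sigma^{1/2}=bI$ for some $b>0$. Type $\phi$ attacks tank $\phi$. Its response is zero at $j=0$, and is $-b\lambda^j$ times the $\phi$th unit vector for $j\geq1$. In particular, $w=\pi$.

\subsection{Closed-form value}
Let $p=n-1\geq1$ and $T=\min\{p,1/(1-\lambda)\}$. Different goals are uncorrelated. With $\lambda=e^{-\alpha}$ and $0\leq t\leq p$,
\[
\rho_{\phi\phi}(t)=\frac{\sinh(\alpha(p-t))}{\sinh(\alpha p)},
\]
read as $1-t/p$ if $\lambda=1$. This lies between $\lambda^t(1-t/p)$ and $\min\{\lambda^t,1-t/p\}$, and hence between $1-2t/T$ and $e^{-t/T}$. It follows that $\mu_\phi(\varepsilon)\asymp\pi_\phi(1+\varepsilon^2T)/n$. Also, $\sigma_\phi^2\asymp b^2T$. With $T_\tau=\min\{\tau,1/(1-\lambda)\}$, Theorem~\ref{thm:value} gives, for $\tau\geq8$,
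\[
V(\tau)\asymp b^2T_\tau\Big(\log\frac{2\tau}{T_\tau}+H(\pi)\Big),
\]
uniformly in $\lambda$, $n_y$ and $\pi$. For integrators and a fixed prior, the value is linear in $\tau$, so the entropy bound \eqref{eq:ent} is too large by a factor of order $\log\tau$. By Corollary~\ref{cor:radial}, every radial detector has expected impact $\gtrsim n_yb^2T_\tau^2$.

\subsection{Comparison with threshold switching}
Take $n_y=100$, $\lambda=0.99$, a uniform prior, and $\tau=10^6$. For $n=\infty$ we have $\sigma_\phi^2\approx49.25\,b^2$. The deterministic test of Lemma~\ref{lem:onestep} with a common level $u$ has false alarm probability at most $200e^{-u^2/2}$ per step. Choosing $u^2=2\log(2\cdot10^8)\approx38.23$ shows that $V(\tau)<1900\,b^2$.

Now let $D$ be radial with $\tau(D)\geq10^6$. For attacks of length $1000$, the seminorm $M(a)=b\sum_{j=1}^{999}\lambda^j\|a(1000-j)\|$ satisfies $s(a|\eta)M(a)^2\leq\I_\phi(D)$. By the Poincar\'e inequality, $\E\|r(k)\|\geq\sqrt{99}$, so that $\E M\geq984\,b$, and $\operatorname{Var}M\leq50\,b^2$. Thus $M\geq960\,b$ with probability above $1/2$. If $\I_\phi(D)\leq9\cdot10^5b^2$, such trajectories would be detected with probability above $0.02$. Lemma~\ref{lem:block} would then give $0.01\leq10^{-3}$, which is false. Every switching law for the $\chi^2$ threshold therefore leaves more than $470$ times the optimal impact in this example.

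By Theorem~\ref{thm:entropy}, the limiting price of not knowing which tank is attacked is $2\sigma_\phi^2\log100\approx454\,b^2$.

\section{Conclusions}
We studied the Bayesian moving target defense problem over all causal detectors, against an attacker who controls all sensors and is paid only when undetected. A product statistic with a secret Pareto threshold is optimal for given impact caps. For squared linear goals, the optimal expected impact is an entropy integral of the weighted prior, up to universal factors in the impact and in the mean time between false alarms. For stable plants and rare false alarms, uncertainty about the goal and randomization both enter below the leading order. Randomization offsets two information dimensions of that uncertainty.

The constants in Theorem~\ref{thm:value} are not optimized, and we give no algorithm for the exactly optimal caps. It also remains open how the value changes when some sensors are secure, or when the attacker keeps the damage done before an alarm.

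\end{document}
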